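# A TRIPLE LIMIT THEOREM FOR STOPPING GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two players observe the same random sequence, and each may end the observation at a time of his own choosing. Player II then pays player I an amount which depends on what has been seen and on who stopped. If II is never allowed to stop, this is the ordinary problem of optimal stopping. We wish to compute what each player can secure when nothing is assumed about the size of the payments.

To be precise, let $(F_n)_{n\ge1}$ be an increasing sequence of σ-algebras on a probability space, and let $F_\infty$ be the σ-algebra they generate. Let $x_n,y_n,z_n$ be real $F_n$-measurable random variables, and let $\xi$ be $F_\infty$-measurable with values in $[-\infty,\infty]$. So that a player can be barred from stopping, we also admit the values $y_n=z_n=+\infty$ (with $x_n$ real) and $x_n=z_n=-\infty$ (with $y_n$ real). We put $0\cdot\infty=0$. The game is *ordered* if $x_n\le z_n\le y_n$ for all $n$.

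A *rule* $t$ is given by adapted weights $\mu_n\ge0$ with $\sum\mu_n\le1$. It stops at the first $n$ such that $\mu_1+\dots+\mu_n\ge\lambda$, where $\lambda$ is uniform on $(0,1)$ and independent of $F_\infty$; if there is no such $n$, then $t=\infty$. Fixing $\lambda$ gives a nonrandomized rule. If I uses $t$ and II uses $u$, with independent randomizations, the payment is

$$R=R(t,u)=x_tI_{(t<u)}+y_uI_{(u<t)}+z_tI_{(t=u<\infty)}+\xi I_{(t=u=\infty)}.$$

Its expectation need not exist, so we define

$$E_*(R\mid F_n)=\lim_{b\to\infty}E(R\wedge b\mid F_n),\qquad E^*(R\mid F_n)=\lim_{a\to-\infty}E(R\vee a\mid F_n).$$

These agree except where $R^+$ and $R^-$ both have infinite conditional expectation, and there they equal $-\infty$ and $+\infty$ respectively. The *security levels* of the players are

$$f_n=\operatorname*{e.sup}_{t\ge n}\ \operatorname*{e.inf}_{u\ge n}E_*(R\mid F_n),\qquad g_n=\operatorname*{e.inf}_{u\ge n}\ \operatorname*{e.sup}_{t\ge n}E^*(R\mid F_n).$$

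Thus each player counts an undefined expectation against himself. For a single player this is the customary restriction to rules with $Ex_t^-<\infty$. Clearly $f_n\le g_n$. We consider two questions.

(a) Can $f_n$ and $g_n$ be computed by backward induction and passages to the limit?

(b) When is $f_n=g_n$?

For one player, (a) was answered by Siegmund ([12], Theorem 3). If $E|x_n|<\infty$ for all $n$, then

$$f_n=\lim_{b\to\infty}\ \lim_{a\to-\infty}\ \lim_{N\to\infty}f_n^N(a,b),\tag{1}$$

where $f_n^N(a,b)$ is obtained by backward induction from time $N$ with the rewards truncated to $[a,b]$. This is the triple limit theorem of [3]. Siegmund's theorem also gives a double limit formula, and his Example 1 shows that the limits on $a$ and $b$ need not commute.

The two-player problem goes back to Dynkin [5], and its general theory rests on domination. Neveu ([10], Section VI-6) showed that an ordered game with $\xi=0$ has a value, even in nonrandomized rules, if $E\sup x_n^+<\infty$ and $E\sup y_n^-<\infty$. Rosenberg, Solan and Vieille [11] dispensed with the ordering by allowing randomization and assuming $E\sup(|x_n|+|y_n|+|z_n|)<\infty$. Hypotheses of this kind are still the usual ones; see, e.g., [4]. Ekström and Villeneuve [6] do without them for ordered nonnegative payoffs of a one-dimensional diffusion. The recent preprint [13] studies the existence of a value in Blackwell games with unbounded payoffs, and should be compared with Theorem 2 below.

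In Section 2 we answer (a) for every game of the above form, with no integrability or order assumption and whether or not $f_n=g_n$. We define one array $f_n^N(a,b)$ by backward induction. Theorem 1 states that (1) holds for this array, and that **the same limits, with $a$ and $b$ taken in the opposite order, give $g_n$.**

For one player the array is Siegmund's, and for ordered games it comes from truncating the payoffs. For unordered games truncation can give the wrong answer (Example 1), and each step of the induction is instead a $3\times3$ matrix game. Siegmund's double limit formula is extended to ordered games. We know of no earlier formula for the security levels in this generality.

In Section 3 we apply Theorem 1 to (b). A game has a value in randomized rules whenever $ER(t,u)$ exists for all pairs of rules, which removes the domination hypothesis from the existence of the value in [11]. For one player we determine exactly when the limits on $a$ and $b$ in (1) commute.

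**2. A basic theorem and applications.** Relations between random variables hold almost surely. We write $\hat V_n=E(V_{n+1}\mid F_n)$ and $s(a,b)=\max(a,\min(s,b))$. Throughout, $a\le-1$ and $b\ge1$. Three elementary facts will be needed.

(F1) Replacing $(x,y,z,\xi)$ by $(-y,-x,-z,-\xi)$ exchanges the players and turns $f_n$ into $-g_n$.

(F2) Rules can be mixed, and rules $\ge n$ can be pasted together along a countable partition in $F_n$. Hence if the essential infimum over $u\ge n$ of conditional expectations given $F_n$ is less than $c$ on $A\in F_n$, a single $u$ achieves this on $A$. Similarly, on the set where $\operatorname{e.sup}_uE(R^-\mid F_n)=\infty$, a single $u$ gives $E(R^-\mid F_n)=\infty$: mix, with weights $2^{-k}$, rules giving more than $2^k$.

(F3) If the $Z_n$ are uniformly bounded and $F_\infty$-measurable, then $\limsup E(Z_n\mid F_n)\le\limsup Z_n$. This follows from Lévy's convergence theorem; cf. [2].

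DEFINITION. Put $x_n'=x_n\wedge b$ and $y_n'=y_n\vee a$. Let $\Phi_n(w)=\Phi_n^{a,b}(w)$ be the value, in mixed actions, of the matrix game

$$\begin{pmatrix} z_n & x_n' & b-z_n^-/b\\[2pt] y_n' & w & b-(y_n')^-/b\\[2pt] a+z_n^+/|a| & a+(x_n')^+/|a| & a+b\end{pmatrix},\tag{2}$$

in which I chooses the row and maximizes. A row of $-\infty$'s or a column of $+\infty$'s is deleted. Define

$$f_{N+1}^N(a,b)=E(\xi(a,b)\mid F_{N+1}),\qquad f_n^N(a,b)=\Phi_n\big(E(f_{n+1}^N(a,b)\mid F_n)\big)\quad(n\le N).$$

The first row and column stand for stopping, and the second for continuing. The third column lets II buy his way out at the price $b$, less a small fraction of the loss that stopping would have inflicted on I. The third row does the same for I.

A mixed action of I *secures* $c$ if it yields at least $c$ against every column. The actions chosen below are taken from compact sets defined by finitely many linear inequalities with $F_n$-measurable coefficients, so they may be taken $F_n$-measurable.

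Row 3 and column 3 show that $a\le\Phi_n\le b$. The function $\Phi_n$ is nondecreasing and 1-Lipschitz in $w$, and every entry of (2) is nondecreasing in $a$ and in $b$. The exchange (F1), with $(a,b)$ replaced by $(-b,-a)$, changes the sign of the array. We also have

$$b-s^-/b\ge\min(s,b),\qquad a+s^+/|a|\le\max(s,a).\tag{3}$$

If the game is ordered and $a\le w\le b$, then by (3) the matrix has a saddle point. It lies at $(1,2)$ if $w<x_n'$, at $(2,1)$ if $w>y_n'$, and at $(2,2)$ otherwise. So in the ordered case

$$\Phi_n(w)=\min\big(y_n(a,b),\max(x_n(a,b),w)\big).\tag{4}$$

LEMMA 1. *Let $c\in[a,b]$, and let $\delta_n\in[0,1]$ be adapted, with*

$$\Phi_n(w)\le\delta_nb+(1-\delta_n)w\qquad(c\le w\le b).\tag{5}$$

*Then $\limsup_n\sup_{N\ge n}f_n^N(a,b)\le c\vee\xi$ on $(\sum\delta_n<\infty)$.*

PROOF. Put $\eta=c\vee\xi(a,b)$ and

$$H_n=b-E\Big((b-\eta)\prod_{k\ge n}(1-\delta_k)\ \Big|\ F_n\Big).$$

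Then $c\le E(\eta\mid F_n)\le H_n\le b$ and $H_n=\delta_nb+(1-\delta_n)\hat H_n$. Backward induction gives $f_n^N(a,b)\le H_n$. On $(\sum\delta_n<\infty)$ the product tends to 1 as $n\to\infty$, so (F3) gives $\limsup H_n\le\eta\le c\vee\xi$ there.

LEMMA 2. *The limit $f_n(a,b)=\lim_Nf_n^N(a,b)$ exists, and $f_n(a,b)=\Phi_n(\hat f_n(a,b))$.*

PROOF. Let $U_n$ and $V_n$ be the upper and lower limits, and let $\Delta_n=U_n-V_n$. By Fatou's lemma, $U_n\le\Phi_n(\hat U_n)$ and $V_n\ge\Phi_n(\hat V_n)$. It suffices to prove $\Delta_n=0$.

Take an optimal action of I for $w=\hat U_n$, and let $\pi_n$ be its total weight on rows 1 and 3. Using the same action for $w=\hat V_n$ gives the first of the following inequalities, and column 2 gives the second:

$$\Delta_n\le(1-\pi_n)\hat\Delta_n,\qquad U_n\le\hat U_n+(b-a)\pi_n.\tag{6}$$

Thus $(\Delta_n)$ is a bounded submartingale, and $\sum(\hat\Delta_n-\Delta_n)<\infty$. Both $\Delta_n$ and $\hat\Delta_n$ tend to a limit $d$, and $\sum\pi_n<\infty$ on $(d>0)$.

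For $c\in[a,b]$, let $\delta_n$ be the largest weight on rows 1 and 3 among the actions which secure $c$ when $w=c$. Put $\delta_n=0$ if there is no such action. Then (5) holds. Indeed, for $w\ge c$, an action outside this class yields at most $w$ against some column, and an action in it yields at most $\delta_nb+(1-\delta_n)w$ against column 2.

If $\delta_n>0$ and $\hat V_n\le c$, the action defining $\delta_n$ shows that $V_n\ge\hat V_n+\delta_n(c-\hat V_n)$. By (6) we then have

$$\hat\Delta_n-\Delta_n\ge\delta_n(c-\hat V_n)-(b-a)\pi_n.\tag{7}$$

Let $\ell=\limsup U_n$. By (F3), $\limsup\hat V_n\le\ell-d$. On $(d>0)$ take a rational $c\in(\ell-d,\ell)$. Then (7) gives $\sum\delta_n<\infty$, and Lemma 1 gives $\ell\le c\vee\xi$. Hence $\ell\le\xi$. By symmetry, $\liminf V_n\ge\xi$ on $(d>0)$. These two inequalities are incompatible with $d>0$. So $d=0$, and $0\le\Delta_n\le E(d\mid F_n)=0$.

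We next identify the decreasing limit $f_n(-\infty,b)=\lim_{a\to-\infty}f_n(a,b)$. For a rule $t$ of player I put $S_0=1$, $S_n=1-\mu_1-\dots-\mu_n$ and $S_\infty=\lim S_n$, and write $\mu_n=S_{n-1}p_n$. Conversely, any adapted $p_n\in[0,1]$ define a rule. Let

$$\psi_n^b(p)=\min\Big\{pz_n+(1-p)y_n,\ \ b-\frac{pz_n^-+(1-p)y_n^-}{b}\Big\},$$

$$r_n^b=\sum_{m<n}\mu_mx_m'+S_{n-1}\psi_n^b(p_n),\qquad r_\infty^b=\sum_m\mu_mx_m'+S_\infty(\xi\wedge b),$$

$$\gamma^b(t)=\operatorname*{e.inf}_uE(r_u^b\mid F_1).$$

The function $\psi_n^b$ is upper semicontinuous. The $r_n^b$ are at most $b$ and increase with $b$.

LEMMA 3. $f_1(-\infty,b)=\operatorname{e.sup}_t\gamma^b(t)$.

PROOF. (i) Fix $t$, $a$ and $N$, and abbreviate $f_n^N=f_n^N(a,b)$. Let $u$ be the first $n\le N$ with $\psi_n^b(p_n)\le f_n^N$, and let $u=\infty$ if there is none.

The action $(p_n,1-p_n,0)$ yields at least $\psi_n^b(p_n)$ against columns 1 and 3. On $(u>n)$, $n\le N$, it must therefore yield at most $f_n^N$ against column 2. Hence $Y_n=\sum_{m<n}\mu_mx_m'+S_{n-1}f_n^N$, stopped at $u\wedge(N+1)$, is a supermartingale. On $(u\le N)$ we have $r_u^b\le Y_u$, and

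$$r_\infty^b\le\sum_{m\le N}\mu_mx_m'+S_N\,\xi(a,b)+(b-a)(S_N-S_\infty).$$

It follows that $\gamma^b(t)\le f_1^N+(b-a)E(S_N-S_\infty\mid F_1)$. Letting $N\to\infty$ and then $a\to-\infty$ gives $\gamma^b(t)\le f_1(-\infty,b)$.

(ii) Put $V_n=f_n(-\infty,b)$ and fix $\epsilon>0$. Let $p_n$ be the largest $p\in[0,1]$ such that

$$p(x_n'+\epsilon)+(1-p)\hat V_n\ge V_n,\qquad\psi_n^b(p)\ge V_n-\epsilon.\tag{8}$$

Such $p$ exist. This is clear if $V_n=-\infty$. Otherwise consider the actions which secure $V_n$ in (2) with $w=\hat f_n(a,b)$. By Lemma 2 they form nonempty compact sets, which decrease as $a\to-\infty$. A common element gives no weight to row 3, since the entry $(3,2)$ tends to $-\infty$. Its weight on row 1 satisfies (8).

Let $t$ be the rule defined by the $p_n$. Stopping as often as a loss of $\epsilon$ permits is an idea in the spirit of the strategies in [7] and [11]. We claim that

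$$\limsup V_n\le\xi\quad\text{on }(S_\infty>0).\tag{9}$$

For rational $c\le b$, let $\delta_n$ be the largest $p$ with $\psi_n^b(p)\ge c$, provided that $x_n\ge c$ and such a $p$ exists. Otherwise put $\delta_n=0$. Choose $a\le-1$ with $a+b\le c$. To verify (5), let $c\le w\le b$ and distinguish four cases.

1. If $x_n<c$, every entry of column 2 is at most $w$.
2. If $x_n\ge c$ and $z_n\ge c$, then $\delta_n=1$ by (3).
3. If $z_n<c$ and $y_n<c$, every entry of column 1 is at most $c$.
4. If $x_n\ge c$ and $z_n<c\le y_n$, the entries of row 3 are at most $c$ and those of row 2 are at least $c$, so row 3 may be discarded. Also $y_n'=y_n$. A weight $p>\delta_n$ on row 1 secures less than $c$. A weight $p\le\delta_n$ yields at most $\delta_nb+(1-\delta_n)w$ against column 2.

Since $V_n\le f_n(a,b)$, Lemma 1 now gives

$$\limsup V_n\le c\vee\xi\quad\text{on }\Big(\sum\delta_n<\infty\Big).\tag{10}$$

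Moreover, $p_n\ge\delta_n$ whenever $V_n\le c+\epsilon$. For suppose that $\delta_n>p_n$. Then $x_n'\ge c$, so the first inequality of (8) holds at $p=1$ as well as at $p_n$, and hence at $\delta_n$. The second also holds at $\delta_n$, contrary to the maximality of $p_n$.

Now suppose that $S_\infty>0$, so that $\sum p_n<\infty$, and that $\ell=\limsup V_n>\xi$. Take a rational $c$ with $\max(\xi,\ell-\epsilon)<c<\ell$. Then $\delta_n\le p_n$ for large $n$, and (10) gives $\ell\le c$. This contradiction proves (9).

By (8), the sequence $Y_n=\sum_{m<n}\mu_m(x_m'+\epsilon)+S_{n-1}V_n$ is bounded above and satisfies $\hat Y_n\ge Y_n$ and $Y_n\le r_n^b+\epsilon$. By (9) and $V_n\le b$, also $\limsup Y_n\le r_\infty^b+\epsilon$. For every $u$, optional sampling and Fatou's lemma give

$$V_1\le\limsup_nE(Y_{u\wedge n}\mid F_1)\le E(r_u^b\mid F_1)+\epsilon.$$

Thus $\gamma^b(t)\ge V_1-\epsilon$.

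The limit on $b$ must be taken without uniform integrability. For this we use a version of Föllmer's measure [8].

LEMMA 4. *Let $h_n\ge0$ be $F_n$-measurable for $1\le n\le\infty$, and suppose that $\sup Eh_s<\infty$ over nonrandomized rules $s$. After the filtered space is replaced by an isomorphic one, there are a probability $Q$ on $F_\infty$ and a constant $L$ with the following properties. We have $P\ll Q$, the two measures are equivalent on $F_n$ for $n<\infty$, and the densities $D_n=dP/dQ$ on $F_n$ satisfy*

$$D_n(1+h_n)\le L\qquad Q\text{-a.s.},\quad1\le n\le\infty.$$

PROOF. The sequence $\operatorname{e.sup}_{s\ge n}E(1+h_s\mid F_n)$ is an integrable supermartingale. The martingale $M_n$ of its Doob decomposition dominates it, and hence dominates $1+h_n$ and $E(1+h_\infty\mid F_n)$. Put $L=EM_1$ and $Q(A)=E(M_nI_A)/L$ for $A\in F_n$. This defines a finitely additive probability on the algebra $\bigcup F_n$.

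Pass to the Stone space of this algebra. By compactness, $P$ and $Q$ are countably additive on the clopen sets and extend to the σ-algebra which these generate. Let the new $F_n$ be generated by the clopen images of the old $F_n$. The correspondence of sets extends by continuity to an isomorphism of the $P$-measure algebras of $F_\infty$, which carries each old $F_n$ onto the new one. Thus random variables, rules and expectations correspond.

On the new $F_n$ we have $dQ=M_n\,dP/L$, so $D_n=L/M_n$. Finally, $E((1+h_\infty)I_A)\le LQ(A)$ on the generating algebra, and hence on $F_\infty$. This gives $P\ll Q$ and the case $n=\infty$.

Note that $P$ and $Q$ admit the same rules, and that $D_n\to D_\infty$ $Q$-a.s.

LEMMA 5. *For every rule $t$,*

$$\lim_{b\to\infty}\gamma^b(t)=\operatorname*{e.inf}_uE_*(R(t,u)\mid F_1).\tag{11}$$

PROOF. Let $K=\operatorname{e.sup}_uE(R(t,u)^-\mid F_1)$. The definitions give

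$$E(r_u^b\mid F_1)\le b-E(R(t,u)^-\mid F_1)/b.$$

By this and (F2), both sides of (11) equal $-\infty$ on $(K=\infty)$.

On $(K<\infty)$ we have $E(R(t,u)\mid F_1)=E(r_u\mid F_1)$, where

$$r_n=\sum_{m<n}\mu_mx_m+\mu_nz_n+S_ny_n,\qquad r_\infty=\sum_m\mu_mx_m+S_\infty\xi.$$

Since $r_n^b\le r_n$, the left side of (11) is at most the right side. Suppose that the inequality is strict with positive probability. Choose $A\in F_1$ of positive probability on which $K$ is bounded and the two sides are separated by constants $c<c'$. Replace $P$ by $P(\cdot\mid A)$. By (F2) there are rules $u_1,u_2,\dots$ such that

$$Er_{u_k}^k\le c\quad\text{for all }k,\qquad\text{while}\qquad Er_u\ge c'\quad\text{for all }u.\tag{12}$$

Apply Lemma 4 with $h_n=\mu_nz_n^-+S_ny_n^-$ and $h_\infty=0$. Put

$$X_n^b=\sum_{m<n}D_m\mu_m(x_m\wedge b),\qquad e_n=D_n(\mu_nz_n+S_ny_n),$$

$$e_n^b=\min(e_n,\ bD_nS_{n-1}-D_nh_n/b),\qquad e_\infty^b=D_\infty S_\infty(\xi\wedge b),$$

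and let $\rho_n^b=X_n^b+e_n^b$ for $n\le\infty$. Omission of the superscript denotes the increasing limit as $b\to\infty$. Taking expectations term by term gives $Er_u^b=E_Q\rho_u^b$ and $Er_u=E_Q\rho_u$. All the $\rho_n^b$ are bounded below by

$$-L-\sum_mD_m\mu_mx_m^--D_\infty S_\infty\xi^-,$$

which is $Q$-integrable because $ER(t,\infty)^-<\infty$.

Let $\sigma_n^b=\rho_n^b$ for finite $n$, and $\sigma_\infty^b=\min(\rho_\infty^b,\liminf_n\rho_n^b)$. Define $\sigma_n$ in the same way from $\rho_n$. Since $D_nh_n\le L$ and $bD_\infty S_\infty\ge e_\infty^b$,

$$\sigma_\infty^b\ge X_\infty^b+\min\big(e_\infty^b-L/b,\ \liminf e_n\big).$$

The right side tends to $\sigma_\infty$. Therefore $\sigma_n^b\uparrow\sigma_n$ for all $n\le\infty$.

We now use compactness of randomized rules, as in [1]. The weight sequences $(\nu_n)$ of the $u_k$ are bounded in the Hilbert space with norm $(E_Q\sum\nu_n^2)^{1/2}$. Hence there are finite mixtures $u_j'$ of $u_j,u_{j+1},\dots$ whose weights converge $Q$-a.s., for each $n$, to the weights of a rule $u$. The conditional laws of the $u_j'$ then converge weakly on the compact space $\{1,2,\dots,\infty\}$, on which $n\mapsto\sigma_n^b$ is lower semicontinuous.

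By (12), $E_Q\sigma_{u_j'}^b\le c$ for $j\ge b$. Fatou's lemma gives $E_Q\sigma_u^b\le c$, and monotone convergence gives $E_Q\sigma_u\le c$. By fixing a suitable value of the randomization, we may take $u$ nonrandomized.

Put $Z=\sigma_u$, fix $0<\epsilon<c'-c$, and let $s$ be the first $n$ with $\rho_n\le E_Q(Z\mid F_n)+\epsilon$. Then $s\le u$. On $(s=\infty)$ we have $Z=\sigma_\infty$ and, by Lévy's theorem, $\liminf\rho_n\ge Z+\epsilon$. Hence $Z=\rho_\infty$ there. Consequently

$$Er_s=E_Q\rho_s\le E_QZ+\epsilon<c',$$

contrary to (12).

THEOREM 1. *For every game described in Section 1 and every $n$, all the limits below exist almost surely, and*

$$\text{(a)}\quad f_n=\lim_{b\to\infty}\ \lim_{a\to-\infty}\ \lim_{N\to\infty}f_n^N(a,b),$$

$$\text{(b)}\quad g_n=\lim_{a\to-\infty}\ \lim_{b\to\infty}\ \lim_{N\to\infty}f_n^N(a,b).$$

PROOF. The limits exist by Lemma 2 and monotonicity in $a$ and $b$. By shifting time we may take $n=1$. Lemmas 5 and 3 give

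$$f_1=\operatorname*{e.sup}_t\ \sup_b\gamma^b(t)=\sup_b\ \operatorname*{e.sup}_t\gamma^b(t)=\lim_{b\to\infty}f_1(-\infty,b).$$

This is (a), and (b) follows from (F1).

The *one-player case* is $y_n=z_n=+\infty$, $\xi=-\infty$. Here $u=\infty$ is best for II, so with $x_\infty=-\infty$,

$$f_n=\operatorname*{e.sup}_{t\ge n}E_*(x_t\mid F_n),\qquad g_n=\operatorname*{e.sup}_{t\ge n}E^*(x_t\mid F_n).\tag{13}$$

By Fubini's theorem, the first supremum may be restricted to nonrandomized rules. If $E|x_n|<\infty$, replacing $t$ by $n$ off $(E(x_t^-\mid F_n)\le k)$ and letting $k\to\infty$ restricts it further to finite rules with $Ex_t^-<\infty$. Thus $f_n$ is the quantity so denoted in [12]. By (4) the array is also that of [12], so Theorem 1(a) contains (1). The remaining part of Siegmund's theorem extends as follows.

COROLLARY 1. *Suppose that the game is ordered. Put $\xi_N=\xi\vee\sup_{k>N}x_k$ and $\xi^*=\xi\vee\limsup x_k$, and define*

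$$\tilde f_{N+1}^N(b)=E(\xi_N\wedge b\mid F_{N+1}),\qquad\tilde f_n^N(b)=\min\big(b,\ y_n,\ \max(x_n,E(\tilde f_{n+1}^N(b)\mid F_n))\big).$$

*Then $f_n$ is unchanged when $\xi$ is replaced by $\xi^*$, and $f_n=\lim_{b\to\infty}\lim_{N\to\infty}\tilde f_n^N(b)$.*

PROOF. Mark with an asterisk the quantities computed from $\xi^*$. Repeat part (ii) of the proof of Lemma 3 with $V_n=f_n^*(-\infty,b)$. Now $\delta_n=1$ whenever $x_n\ge c$, so $c\vee\xi^*=c\vee\xi$ on $(\sum\delta_n<\infty)$. Thus (10) and (9) still hold with $\xi$, and the rule constructed has $\gamma^b(t)\ge V_1-\epsilon$ in the original game. Hence $f_n^*(-\infty,b)=f_n(-\infty,b)$, which proves the first assertion.

Let $\tilde f_n^N(a,b)$ be given by the recursion (4), started from $E(\xi_N(a,b)\mid F_{N+1})$. It decreases to $\tilde f_n^N(b)$ as $a\to-\infty$. Backward induction gives $f_{N+1}^{*M}(a,b)\le E(\xi_N(a,b)\mid F_{N+1})$ for $M\ge N$. With the Lipschitz property this yields

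$$f_n^*(a,b)\le\tilde f_n^N(a,b)\le f_n^{*N}(a,b)+E\big(\xi_N(a,b)-\xi^*(a,b)\mid F_n\big).$$

The first inequality gives $\tilde f_n^N(b)\ge f_n^*(-\infty,b)$. The second gives $\limsup_N\tilde f_n^N(b)\le f_n^*(a,b)$ for every $a$. So $\tilde f_n^N(b)\to f_n(-\infty,b)$, and Theorem 1 applies.

COROLLARY 2. *If $\xi$ is constant and $x_n,y_n,z_n$ are measurable functions of the state at time $n$ of a Markov sequence relative to $(F_n)$, then $f_n$ and $g_n$ are functions of that state.*

PROOF. By backward induction this is true of $f_n^N(a,b)$.

The next two deterministic examples explain the form of (2).

EXAMPLE 1. Let $x_n=y_n=0$, $z_n=2^n$ and $\xi=1$. By using the weights $2^{-n-1}$, either player makes the expected payment $\frac12$ against every reply. So $f_1=g_1=\frac12$.

If all payments are truncated at $b$, then II holds their expectation to $b/k$ by stopping uniformly on $\{1,\dots,k\}$, for every horizon $N\ge k$. The literal analogue of (1) therefore gives 0. Thus $z_n$ cannot in general be truncated.

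EXAMPLE 2. Let $x_n=-1$, $y_n=-2^n$, $z_n=8^n$ and $\xi=0$. The rule $t=1$ secures $-1$. If $S_\infty=0$, the reply $u=\infty$ gives $-1$. If $S_\infty>0$, the reply with weights $2^{-n}$ gives $ER^-=\infty$. Hence $f_1=-1$.

The rule $\mu_n=4^{-n}$, however, yields at least $-\frac13$ against each constant $u$, for every horizon. If the third row and column of (2) were omitted, the triple limit would therefore be at least $-\frac13$.

**3. Interchange of the limits.** By Theorem 1, the limits on $a$ and $b$ commute exactly where $f_n=g_n$. There the joint limit of $f_n(a,b)$ exists as well, since $f_n(a,b)$ lies between $\lim_af_n(a,b)$ and $\lim_bf_n(a,b)$.

THEOREM 2. *We have $f_n=g_n$ for all $n$ under either of the following conditions.*

(i) *$ER(t,u)$ exists, possibly as $\pm\infty$, for every pair of randomized rules.*

(ii) *The game is ordered, and either $\sup_tER(t,\infty)^+<\infty$ or $\sup_uER(\infty,u)^-<\infty$.*

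PROOF. Under (i), one of $\sup ER^+$ and $\sup ER^-$ is finite. Otherwise choose pairs $(t_k,u_k)$ with $ER^+\ge4^k$ for even $k$ and $ER^-\ge4^k$ for odd $k$. If each player mixes his rules with weights $2^{-k}$, then $ER^+=ER^-=\infty$.

By (F1) we may therefore assume that $\sup ER^-<\infty$ in case (i), and that $\sup_uER(\infty,u)^-<\infty$ in case (ii). Apply Lemma 4 with $h_\infty=\xi^-$. Take $h_n=x_n^-+y_n^-+z_n^-$ in case (i), and $h_n=y_n^-$ in case (ii).

Under $Q$, consider the game with payoffs $D_nx_n$, $D_ny_n$, $D_nz_n$ and $D_\infty\xi$. Its payment is $\tilde R=D_{t\wedge u}R$, and for $t,u\ge n$,

$$E_Q(\tilde R^\pm\mid F_n)=D_nE(R^\pm\mid F_n).$$

Its security levels are thus $D_nf_n$ and $D_ng_n$, with $D_n>0$. After adding $L$ to all its payoffs, we are reduced to $x_n,y_n,z_n,\xi\ge0$ in case (i), and to an ordered game with $y_n,\xi\ge0$ in case (ii).

In case (i), row 1 of (2) dominates row 3, and neither $\xi(a,b)$ nor the first two rows involve $a$. In case (ii), (4) shows that the induction stays in $[0,b]$ and does not involve $a$. In both cases the array is independent of $a$, and Theorem 1 gives $f_n=g_n$.

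Condition (i) holds, for instance, if $E\xi^-<\infty$ and $x_n,y_n,z_n\ge-M_n$ for a nonnegative martingale $(M_n)$. No upper bound is required, and $\sup M_n$ need not be integrable.

For one player the answer is complete.

COROLLARY 3. *In the one-player case let $k_n=\operatorname{e.sup}_{t\ge n}E(x_t^+\mid F_n)$. Then*

$$\lim_{a\to-\infty}\ \lim_{b\to\infty}\ \lim_{N\to\infty}f_n^N(a,b)=\begin{cases}f_n&\text{on }(k_n<\infty),\\+\infty&\text{on }(k_n=\infty).\end{cases}$$

*Hence the limits on $a$ and $b$ in (1) commute precisely on $(k_n<\infty)\cup(f_n=\infty)$.*

PROOF. Use Theorem 1(b) and (13). On $(k_n<\infty)$ we have $E^*(x_t\mid F_n)=E_*(x_t\mid F_n)$ for all $t\ge n$. On $(k_n=\infty)$, mixing as in (F2) produces a rule with $E(x_t^+\mid F_n)=\infty$.

For one player, then, the two orders can differ only if one of them gives $+\infty$. For two players they can be finite and different, even when the game is ordered and the payoffs at each fixed time are bounded.

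EXAMPLE 3. Let $J$ and $\theta$ be independent, with $P(J=k)=2^{-k}$ for $k\ge1$ and $P(\theta=\pm1)=\frac12$. Let $F_n$ be generated by the events $(J=k,\theta=i)$ with $k<n$. Put $\xi=\theta2^J$ and

$$x_n=z_n=-2^{n-1},\quad y_n=0\qquad(n\le J),$$

$$x_n=y_n=z_n=\xi\qquad(n>J).$$

The rule $u=1$ gives $R\le0$. Against any $u$, the rule $t=\infty$ gives the symmetrically distributed payment $\theta2^JI_{(u>J)}$, for which $E^*R\ge0$. Hence $g_1=0$.

The rule $t=1$ gives $R=-1$. For an arbitrary $t$, let $m_n$ be the value of $\mu_n$ on the atom $(J\ge n)$, let $m=\sum m_n$, and take $u=\infty$. If $m<1$, then

$$ER^-\ge\sum_k2^{-k}(1-m)2^{k-1}=\infty.$$

If $m=1$, the event $(t\le J)$ contributes $-1$ to the expectation, and the payment on $(t>J)$ is symmetric. In either case $E_*R\le-1$. Hence $f_1=-1$, and the two triple limits of Theorem 1 are $-1$ and $0$.
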